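# The Dimension of the Set of Minima with Constraints on Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $p$ independent $C^1$ Pfaff forms on an open subset of $\mathbf R^n$, with degree of nonholonomy two. For a function $f$, we study the points where $df\neq0$ and $f$ has a minimum along every regular $C^1$ integral curve. We prove that:

- for $f\in C^{1,\alpha}$, $0\le\alpha\le1$, these points form a set of Hausdorff dimension at most $\min\{2p/(1+\alpha),\ p+(n-p)(1-\alpha)/2\}$;
- for every such system and every $\alpha<1$, the bound is attained, even by strict minima under Pfaff inequalities;
- those of them which are saddle points of the Lagrange function, with or without a quadratic penalty, form a set of dimension at most $p$.

If only regular $C^2$ curves are admitted, dimension $n-1$ is reached for all $\alpha<1$.

**Mathematics Subject Classification 2020:** 90C30, 58A17, 28A78

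**Key words:** velocity constraints, selector of curves, Kuhn-Tucker points, saddle points, Hausdorff dimension

## 1 Minimum points selected by a Pfaff system

Throughout, $\omega=(\omega^1,\dots,\omega^p)$, $1\le p<n$, consists of $C^1$ Pfaff forms on an open set $D\subset\mathbf R^n$, independent at every point. We regard $\omega(x)$ as a linear map $\mathbf R^n\to\mathbf R^p$ and put $r=n-p$. The class $C^{1,\alpha}$ consists of the functions with locally $\alpha$-Hölder differential, and $C^{1,0}=C^1$. The symbol $\dim$ denotes Euclidean Hausdorff dimension.

Let $\Gamma^k_x$ be the set of $C^k$ curves $\beta$ in $D$ with $\beta(0)=x$ and $\dot\beta(0)\ne0$. Only small times $t\ge0$ will matter. The primitive of $\omega$ along $\beta$ is
$$g_\beta(t)=\int_0^t\omega(\beta(\tau))\dot\beta(\tau)\,d\tau\in\mathbf R^p .$$
We use the following selectors of Udrişte, Dogaru, Ferrara and Ţevy [14].

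**1.1. Definition.** The point $x$ is a *minimum point of $f$ constrained by $\omega=0$* if, for each $\beta\in\Gamma_x^1$ with $g_\beta=0$, there is $\varepsilon>0$ such that $f(\beta(t))\ge f(x)$ on $(0,\varepsilon)$. It is a *minimum point constrained by $\omega\ge0$* if the same holds whenever $g^a_\beta(t)\ge0$ for all $a$ and all small $t\ge0$. The minimum is *strict* if $f(\beta(t))>f(x)$ on $(0,\varepsilon)$.

A minimum constrained by $\omega\ge0$ is also a minimum constrained by $\omega=0$. For $f\in C^1(D)$ we put
$$M(f)=\{x\in D\mid df(x)\ne0,\ x\text{ is a minimum point of }f\text{ constrained by }\omega=0\}.$$

**1.2. Definition.** The system $\omega$ has *degree of nonholonomy two* if, for all $x\in D$ and $\lambda\in\mathbf R^p\setminus\{0\}$, the 2-form $\lambda\cdot d\omega(x)$ does not vanish identically on $\ker\omega(x)$.

For one form this means that $\omega\wedge d\omega\neq0$ everywhere.

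**Examples.** 1) Without constraints, regular $C^1$ curves detect exactly the local minima ([14, Theorem 1.3]; see also [6]). Hence the strict minima form a countable set.

2) For $\omega=dz+x\,dy-y\,dx$ and $f=z+x^2+y^2$, the whole $z$-axis consists of strict constrained minima. More generally, for one form and $f\in C^2$, the nondegenerate constrained critical points lie on curves parametrized by the multiplier [13].

3) A constrained minimum is a *Kuhn-Tucker point*: $df(x)=\lambda\cdot\omega(x)$ for some $\lambda$, with $\lambda\ge0$ in the case of inequalities [14, Theorem 2.1]. This rule needs only $f\in C^1$. At that regularity, Alberti's theorem [1] shows that the Kuhn-Tucker points can have positive Lebesgue measure. Balogh [3] refined such constructions to $C^{1,\alpha}$, $\alpha<1$. The size of the related tangency sets is studied in [2], [3], [4], [11].

The works in 3) are the closest to ours, but they concern the first order condition alone. To our knowledge, the size of the set of actual minima has not been determined. Put
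$$d(\alpha)=\min\left\{\frac{2p}{1+\alpha},\ \ p+\frac{(n-p)(1-\alpha)}2\right\}.$$

**1.3. Theorem.** *Suppose that $\omega$ has degree of nonholonomy two.*

*i) If $0\le\alpha\le1$ and $f\in C^{1,\alpha}(D)$, then $\dim M(f)\le d(\alpha)$.*

*ii) If $0\le\alpha<1$, there are $f\in C^{1,\alpha}(\mathbf R^n)$ and a compact set $K\subset D$ with $\dim K=d(\alpha)$ such that every $x\in K$ is a strict minimum point of $f$ constrained by $\omega\ge0$, and $df(x)=\omega^1(x)+\dots+\omega^p(x)$.*

For one form the sharp value is $2/(1+\alpha)$, whatever the dimension $n\ge3$. Part i) is proved in §3 and part ii) in §4.

**Remark.** For $\alpha<1$ we have $p<d(\alpha)<n$. These three numbers measure how far the conditions of [14] are from characterizing the minima of a $C^{1,\alpha}$ function. The Kuhn-Tucker points can have dimension $n$. A necessary condition on pairs of points (Theorem 3.1) lowers this to $d(\alpha)$, and by ii) no necessary condition can do better. The sufficient conditions of [14] apply, within $\{df\neq0\}$, on a set of dimension at most $p$ (§5).

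Some nonholonomy is needed in i), as $\omega=dx^n$, $f=x^n$ shows. Constant functions show why we require $df\ne0$. The choice of the selector also matters (§6).

## 2 Quadratic growth at a constrained minimum

Fix $o\in D$. Choose a coordinate projection $\pi:\mathbf R^n\to\mathbf R^r$ and a closed ball $U\subset D$ centred at $o$ such that
$$T_xh=(\pi h,\ \omega(x)h)$$
is invertible for all $x\in U$. Then $T_x^{-1}$ is bounded and Lipschitz in $x$. The letters $c,C$ denote positive constants which may change from line to line. For $x,y\in U$, let
$$\sigma(x,y)=\int_0^1\omega(x+s(y-x))(y-x)\,ds$$
be the integral of $\omega$ over the segment from $x$ to $y$.

**2.1. Lemma.** *If $U$ is small enough, the following hold for $x,y,z\in U$.*

*i) $\sigma(y,x)=-\sigma(x,y)$ and $|\sigma(x,y)-\omega(z)(y-x)|\le C(|x-z|+|y-z|)\,|y-x|$.*

*ii) $|\sigma(x,y)+\sigma(y,z)-\sigma(x,z)|\le C|y-x|\,|z-y|$.*

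*iii) Uniformly over $C^1$ curves starting at $x$ with a given bound on the speed,*
$$g_\beta(t)=\sigma(x,\beta(t))+\frac12\int_0^t d\omega(x)(\beta-x,\dot\beta)\,d\tau+o(t^2).$$
*For a fixed $C^1$ curve, $g_\beta(t)=\sigma(x,\beta(t))+o(t^2)$.*

*iv) If $\pi y=\pi z$, then $|y-z|\le C|\sigma(x,y)-\sigma(x,z)|$.*

*v) For $x,y$ in a smaller concentric ball $U'$, there is $\hat y\in U$ with $\sigma(x,\hat y)=0$ and*
$$|y-\hat y|\le C|\sigma(x,y)|,\qquad \omega(y)(y-\hat y)=\sigma(x,y)+O(|y-x|\,|\sigma(x,y)|).$$

**Proof.** Part i) holds because $\omega$ is Lipschitz on $U$. Differentiation under the integral gives the homotopy formula
$$\omega(y)h-d_y\sigma(x,y)h=\int_0^1s\,d\omega(x+s(y-x))(y-x,h)\,ds. \tag{1}$$
Integrating (1) along the segment from $y$ to $z$ gives ii). Integrating it along $\beta$ and using the continuity of $d\omega$ gives the first formula in iii). For a fixed curve, $\beta(\tau)-x=\tau\dot\beta(\tau)+o(\tau)$, so the integral in that formula is $o(t^2)$.

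Let $J$ be the restriction of $\omega(o)$ to $\ker\pi$; it is invertible. By (1), for small $U$ the map
$$h\mapsto h-J^{-1}\sigma(x,y+h),\qquad h\in\ker\pi,\quad y+h\in U,$$
is $\frac12$-Lipschitz. This proves iv). For $x,y$ near $o$, it maps the ball $|h|\le2|J^{-1}\sigma(x,y)|$ into itself. Its fixed point $h$ gives $\hat y=y+h$. The last formula in v) follows from i) and ii), since $|\sigma(x,y)|\le C|y-x|$. ∎

The next proof combines two known devices: the loop variation behind Goh's condition [8], and the splicing of many arcs into one regular curve, as in [6].

**2.2. Theorem.** *Let $f\in C^1(D)$ and let $x$ be a minimum point of $f$ constrained by $\omega=0$. Then $df(x)=\lambda\cdot\omega(x)$ for a unique $\lambda=\lambda(x)\in\mathbf R^p$. If $\lambda\cdot d\omega(x)$ does not vanish identically on $\ker\omega(x)$, there is $c>0$ such that*
$$f(y)-f(x)\ge c|y-x|^2\quad\text{whenever }|y-x|\le c,\ \ \sigma(x,y)=0. \tag{2}$$

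**Proof.** We may take $x=o=0$ and $f(0)=0$. A $C^1$ curve $b$ in $\mathbf R^r$ with $b(0)=0$ and $|\dot b|\le2$ has a *lift* $\beta$, defined by
$$\dot\beta=T_\beta^{-1}(\dot b,0),\qquad\beta(0)=0,$$
on a time interval independent of $b$. The lift satisfies $\pi\beta=b$ and $g_\beta=0$. With $\Lambda u=T_0^{-1}(u,0)$, we have
$$\dot\beta=\Lambda\dot b+O(t),\qquad \beta=\Lambda b+O(t^2).$$
The lifts of the lines $\pm tu$ show that $df(0)$ vanishes on $\ker\omega(0)$. This gives $\lambda$.

*Step 1: loops.* The skew form $\Omega(u,w)=\lambda\cdot d\omega(0)(\Lambda u,\Lambda w)$ is nonzero. Choose $u,w$ with $\Omega(u,w)>0$ and a nonzero smooth function $\psi$ supported in $(0,1)$. Put $\varphi=\ddot\psi\,u+\dot\psi\,w$, scaling $\psi$ so that $|\dot\varphi|\le1$. Then
$$\int\varphi=0,\qquad a:=\frac12\int\Omega(\varphi,\dot\varphi)=\Omega(u,w)\int\ddot\psi^2>0 .$$

Suppose that (2) fails for every $c$. Then there are $y_k\to0$, $y_k\neq0$, with $\sigma(0,y_k)=0$ and $f(y_k)<|y_k|^2/k$. Since $\omega(0)y_k=O(|y_k|^2)$, the numbers $t_k=|\pi y_k|$ are comparable to $|y_k|$. After passing to a subsequence, $v_k=\pi y_k/t_k$ tends to a unit vector $v$.

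Fix $\varepsilon\in(0,1]$. Let $e_k$ be the position at time $t_k$ of the lift of
$$b(t)=tv_k+\varepsilon t_k\varphi(t/t_k).$$
Then $\pi e_k=\pi y_k$. Lemma 2.1 iii) gives $\sigma(0,e_k)=O(t_k^2)$ and
$$\lambda\cdot\sigma(0,e_k)=-\frac12\int_0^{t_k}\Omega(b,\dot b)\,dt+o(t_k^2)=-a\varepsilon^2t_k^2+o(t_k^2).$$
The terms linear in $\varepsilon$ vanish because $\int\varphi=0$. By Lemma 2.1 iv), $|e_k-y_k|=O(t_k^2)$. The $C^1$ function $f-\lambda\cdot\sigma(0,\cdot)$ has zero differential at $0$. Therefore, for large $k$,
$$f(e_k)=f(y_k)+\lambda\cdot\sigma(0,e_k)+o(t_k^2)<0 .$$

Since $\varepsilon$ was arbitrary, we have shown the following. For each small $\eta>0$ there is a smooth curve $b$ with $b(0)=0$ and $|\dot b-v|\le\eta$ whose lift satisfies $f<0$ at some time in $(0,\eta)$.

*Step 2: splicing.* Choose successively such curves $b_m$, with tolerances $\eta_m\le2^{-m-2}$ and times $\tau_m$, and numbers $s_m\in(0,\tau_m)$. We require $\tau_{m+1}<s_m/4$. We take $s_m$ so small that every curve $b$ with $b(0)=0$ and $|\dot b|\le2$ which agrees with $b_m$ on $[s_m,\tau_m]$ has a lift with $f<0$ at time $\tau_m$. This is possible by Gronwall's lemma: the two lifts are $O(s_m)$ apart at time $s_m$, and then solve the same Lipschitz equation up to time $\tau_m$.

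Let $0\le\chi_m\le1$ be smooth, equal to $1$ on $[s_m,\tau_m]$ and supported in $[s_m/2,2\tau_m]$, with $|t\dot\chi_m|\le3$. These supports are disjoint. Put
$$b(t)=tv+\sum_m\chi_m(t)\,(b_m(t)-tv).$$
On the $m$-th support $|\dot b-v|\le4\eta_m$, and elsewhere $\dot b=v$. Thus $b$ is $C^1$ and $\dot b(0)=v$. Its lift is a regular integral curve on which $f<0$ at the times $\tau_m\to0$. This contradicts minimality. ∎

## 3 Upper bound for the set of minima

In this section $\omega$ has degree of nonholonomy two and $f\in C^1(D)$. On a ball $U$, choose a continuous, concave, increasing function $\mu$ such that
$$\mu(0)=0,\qquad\mu(t)\ge t,\qquad|df(x)-df(y)|\le\mu(|x-y|).$$
Concavity gives $\mu(st)\le s\mu(t)$ for $s\ge1$. If $f\in C^{1,\alpha}$, we can arrange that $\mu(t)\le Ct^\alpha$ for $0<t\le1$.

**3.1. Theorem.** *The set $M(f)$ is a countable union of sets $X$, each contained in a ball $U$, with the following property. There are $c,C_1>0$ such that, for $x,y\in X$ and $\sigma=\sigma(x,y)$,*
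$$c|y-x|^2+(\lambda(y)-\lambda(x))\cdot\sigma\le C_1|\sigma|\,\mu(|\sigma|). \tag{3}$$

**Proof.** Theorem 2.2 applies at every point of $M(f)$. So we can split $M(f)$ into countably many sets $X$, each contained in a ball $U'$, on which (2) holds with a common $c$. After a further subdivision, $|\hat y-x|\le c$ for all $x,y\in X$. The multiplier $\lambda$ is bounded on $X$.

Write $\rho=|y-x|$. From (2), Lemma 2.1 v) and $df(y)=\lambda(y)\cdot\omega(y)$ we obtain
$$f(\hat y)-f(x)\ge c\rho^2-C\rho|\sigma|,$$
$$f(y)-f(\hat y)\ge df(y)(y-\hat y)-|y-\hat y|\,\mu(|y-\hat y|)\ge\lambda(y)\cdot\sigma-C\rho|\sigma|-C|\sigma|\mu(|\sigma|).$$
We add these inequalities and absorb $\rho|\sigma|$ by Young's inequality. Since $|\sigma|^2\le|\sigma|\mu(|\sigma|)$, this gives
$$f(y)-f(x)\ge\lambda(y)\cdot\sigma+\frac c2\rho^2-C|\sigma|\mu(|\sigma|).$$
Adding the same inequality with $x$ and $y$ exchanged yields (3). ∎

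Inequality (3) says that the multiplier is monotone up to an error. We apply Minty's parametrization of monotone sets [12] separately at each scale.

**Proof of Theorem 1.3 i).** It suffices to treat one set $X$ from Theorem 3.1. Put $A=C_1+2$ and $L=A+2$. Call a nonempty set $Z\subset X$ a *$\delta$-cell* if
$$|\sigma(x,y)|\le\delta,\qquad|\lambda(y)-\lambda(x)|\le L\mu(\delta)\qquad\text{for all }x,y\in Z.$$
By (3), every $\delta$-cell satisfies
$$(\operatorname{diam}Z)^2\le C\delta\mu(\delta). \tag{4}$$

*Claim.* There is $C_2$ with the following property. For every $\kappa\in(0,1)$ and all $\delta\le\delta_0(\kappa)$, each $\delta$-cell is a union of at most $C_2\kappa^{-p}$ sets which are $\kappa\delta$-cells.

To prove this, put $\delta'=\kappa\delta$, fix $x_0\in Z$ and define $w:Z\to\mathbf R^p$ by
$$w(y)=\frac{A\,\sigma(x_0,y)}{\delta'}-\frac{\lambda(y)}{\mu(\delta')}.$$
Since $\mu(\delta)\le\mu(\delta')/\kappa$, the image of $w$ lies in a ball of radius $(A+L)/\kappa$. Cover this ball by at most $C_2\kappa^{-p}$ sets of diameter at most $1$.

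Suppose that $w(x)$ and $w(y)$ lie in the same set, and write $\sigma=\sigma(x,y)$. By Lemma 2.1 ii) and (4),
$$|\sigma(x_0,y)-\sigma(x_0,x)-\sigma|\le C\delta\mu(\delta)\le\delta'/A$$
once $\delta\le\delta_0(\kappa)$. Hence
$$\left|\frac{A\sigma}{\delta'}-\frac{\lambda(y)-\lambda(x)}{\mu(\delta')}\right|\le2. \tag{5}$$
Taking the scalar product with $\sigma$ and using (3), we find
$$\frac{A|\sigma|^2}{\delta'}-2|\sigma|\le C_1|\sigma|\,\frac{\mu(|\sigma|)}{\mu(\delta')}.$$
If $|\sigma|>\delta'$, the right side is at most $C_1|\sigma|^2/\delta'$. As $A-C_1=2$, this forces $|\sigma|\le\delta'$, a contradiction. So $|\sigma|\le\delta'$, and (5) then gives $|\lambda(y)-\lambda(x)|\le L\mu(\delta')$. The claim follows.

Given $\eta>0$, choose $\kappa$ with $C_2\le\kappa^{-\eta}$. Since $X$ and $\lambda(X)$ are bounded, $X$ is a finite union of $\delta_0$-cells. By iteration, for $\delta=\kappa^k\delta_0$ it is a union of $O(\delta^{-p-\eta})$ sets which are $\delta$-cells.

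Put $\gamma=(1+\alpha)/2$. By (4), each cell has diameter $O(\delta^\gamma)$. Thus $\dim X\le(p+\eta)/\gamma$.

Moreover, if $x_0$ and $y$ lie in one cell, Lemma 2.1 i) and (4) give $|\omega(x_0)(y-x_0)|\le C\delta$. In the coordinates $T_{x_0}$, the cell therefore lies in a box with $r$ sides $O(\delta^\gamma)$ and $p$ sides $O(\delta)$. It is covered by $O(\delta^{-r(1-\gamma)})$ balls of radius $\delta$. Thus $\dim X\le p+\eta+r(1-\gamma)$. Letting $\eta\to0$ completes the proof. ∎

**Remark.** The number $\min\{p/\gamma,\ p+r(1-\gamma)\}$ is the classical bound for the graph of a $\gamma$-Hölder map $\mathbf R^p\to\mathbf R^r$ [10]. It is also classical that quadratic growth gives Hölder stability of minimizers in parametric programs [5]. In our setting the growth is forced by nonholonomy, and the constraints have no first integrals to serve as parameters.

## 4 Functions with the largest set of minima

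We glue affine functions, in the manner of Whitney's extension theorem, over boxes adapted to $\omega$. Let $0<\delta_j\le R_j\le1$ and $R_{j+1}\le R_j/2$ for $j\ge j_0$. The *box of level $j$* with centre $z\in U$ is
$$Q=\{y\mid\ |\pi(y-z)|_\infty\le R_j,\ \ |\omega(z)(y-z)|_\infty\le\delta_j\}.$$
Its dilate about $z$ by the factor $2$ is denoted by $2Q$; it has diameter $O(R_j)$.

**4.1. Definition.** A *tree of boxes* starts from one box $Q_*$ of level $j_0$ with $2Q_*\subset U$. Each box $Q$ of level $j$ has a finite nonempty family of *children* of level $j+1$, whose doubles are pairwise disjoint and contained in $Q$. The *limit set* $K$ consists of the points lying in a box of every level. A pair $(x,y)$ is *split at level $j$* if $x\in Q'$ and $y\in2Q''$ for distinct children $Q',Q''$ of a box of level $j$.

The set $K$ is compact, and a point $x\in K$ is interior to each of its boxes. So if $y\to x$ through split pairs $(x,y)$, their levels tend to infinity. Put $\theta=\sum_a\omega^a$ and $\ell=\sum_a\sigma^a$.

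**4.2. Lemma.** *Suppose that a tree of boxes satisfies*
$$\sum_jR_j^2\,\delta_{j+1}^{-1-\alpha}<\infty \tag{6}$$
*for some $\alpha\in[0,1)$. Then there is a function $f$, belonging to $C^{1,\alpha}(\mathbf R^n)$ for every such $\alpha$, with $df=\theta$ on $K$ and with the following property. If $x\in K$ and $y\in Q_*$, then*
$$f(y)-f(x)\ge\ell(x,y)+|y-x|^2-\begin{cases}CR_j^2&\text{if }(x,y)\text{ is split at level }j,\\0&\text{if }(x,y)\text{ is not split.}\end{cases}\tag{7}$$

**Proof.** Write $z_Q$ for the centre of $Q$. Put $b_{Q_*}=0$, and for each child $Q'$ of $Q$ put
$$b_{Q'}=b_Q+\theta(z_Q)(z_{Q'}-z_Q).$$
For $Q$ of level $j$, define
$$P_Q(y)=b_Q+\theta(z_Q)(y-z_Q)+BR_j^2,$$
where the constant $B$ is chosen below. Take smooth functions $0\le\chi_Q\le1$, equal to $1$ on $Q$ and supported in $2Q$, with $|\nabla^i\chi_Q|\le C\delta_j^{-i}$ for $i=1,2$. Set
$$f=P_{Q_*}+\sum_{j\ge j_0}h_j,\qquad h_j=\sum_{Q\text{ of level }j}\ \ \sum_{Q'\text{ child of }Q}\chi_{Q'}\,(P_{Q'}-P_Q).$$

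On $2Q'$ the affine function
$$P_{Q'}-P_Q=(\theta(z_{Q'})-\theta(z_Q))(y-z_{Q'})+B(R_{j+1}^2-R_j^2)$$
has size $O(R_j^2)$ and gradient $O(R_j)$. The terms of $h_j$ have disjoint supports, and $\delta_{j+1}\le R_j$. Hence $|\nabla^ih_j|\le CR_j^2\delta_{j+1}^{-i}$ for $i=0,1,2$. By interpolation,
$$\|h_j\|_{C^{1,\alpha}}\le CR_j^2\delta_{j+1}^{-1-\alpha},$$
so the series converges in $C^{1,\alpha}$.

On a box $Q$ of level $j$ we have $P_{Q_*}+\sum_{k<j}h_k=P_Q$. Let $x\in K$, and let $Q_k$, with centre $z_k$, be its box of level $k$. It follows that $df(x)=\lim\theta(z_k)=\theta(x)$ and $f(x)=\lim b_{Q_k}$. For $k\ge j$,
$$b_{Q_{k+1}}-b_{Q_k}=\theta(z_j)(z_{k+1}-z_k)+O(R_jR_k).$$
Summation gives $f(x)=b_{Q_j}+\theta(z_j)(x-z_j)+O(R_j^2)$. For $y\in2Q_j$ we also have $\ell(x,y)=\theta(z_j)(y-x)+O(R_j^2)$ and $|y-x|^2=O(R_j^2)$. The constants in these three estimates do not depend on $B$. So we can fix $B$ such that
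$$P_{Q_j}(y)\ge f(x)+\ell(x,y)+|y-x|^2\qquad(x\in K,\ j\ge j_0,\ y\in2Q_j). \tag{8}$$

Now let $y\in Q_*$, $y\ne x$, and let $Q_j$ be the last box of $x$ which contains $y$. If the pair is not split, then either $f(y)=P_{Q_j}(y)$, or $y\in2Q_{j+1}$ and $f(y)$ is a convex combination of $P_{Q_j}(y)$ and $P_{Q_{j+1}}(y)$. In both cases (8) gives (7). If the pair is split, it is split at level $j$. Then (7) follows from (8) and
$$|f(y)-P_{Q_j}(y)|\le\sum_{k\ge j}|h_k(y)|\le CR_j^2 .\qquad∎$$

**Proof of Theorem 1.3 ii).** *Step 1: the tree.* Let $\gamma=(1+\alpha)/2\in[\frac12,1)$ and put
$$\delta_j=2^{-j^2},\qquad R_j=2^{-j}\delta_{j+1}^{\gamma},\qquad N_j=4^{j-2},\qquad M_j=\lfloor4^{\gamma j-2}\rfloor .$$
The terms of (6) equal $4^{-j}$; in particular $R_j^2\le4^{-j}\delta_{j+1}$. If $j_0$ is large, then for $j\ge j_0$ we have $\delta_j\le R_j$, $M_j\ge1$ and
$$10N_j\delta_{j+1}\le\delta_j/2,\qquad10M_jR_{j+1}\le R_j/2.$$

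Choose maps $m_j:\{1,\dots,N_j\}^p\to\{1,\dots,M_j\}^r$ whose fibres have at most $\lceil N_j^p/M_j^r\rceil$ elements. Let $Q_*$ be centred at $o$. A box $Q$ of level $j$ with centre $z$ receives one child $Q^{(i)}$ for each $i\in\{1,\dots,N_j\}^p$. Its centre $z^{(i)}$ is defined by
$$T_z(z^{(i)}-z)=\big(10R_{j+1}m_j(i),\ 10\delta_{j+1}i\big).$$
For $y\in2Q^{(i)}$ and large $j_0$,
$$|\omega(z)(y-z)-10\delta_{j+1}i|_\infty\le2\delta_{j+1}+O(R_j^2)\le3\delta_{j+1}.$$
Thus the doubles of the children lie in $Q$ and are disjoint. For a pair split at level $j$ we get $|\omega(z)(y-x)|_\infty\ge4\delta_{j+1}$. By Lemma 2.1 i), again for large $j_0$,
$$|\sigma(x,y)|_\infty\ge3\delta_{j+1},\qquad|y-x|\ge c\,\delta_{j+1}. \tag{9}$$

*Step 2: minimality.* Let $f$ be given by Lemma 4.2, and let $x\in K$. Since $R_j^2=o(\delta_{j+1})$, (7) and (9) show that for all $y$ near $x$
$$f(y)-f(x)\ge\sum_{a=1}^p\Big(\sigma^a(x,y)-\tfrac12|\sigma^a(x,y)|\Big)+|y-x|^2 .$$
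Let $\beta\in\Gamma^1_x$ satisfy $g^a_\beta\ge0$ for all $a$. Lemma 2.1 iii) gives $\sigma^a(x,\beta(t))\ge-o(t^2)$. Therefore, for small $t>0$,
$$f(\beta(t))-f(x)\ge|\dot\beta(0)|^2t^2-o(t^2)>0 .$$

*Step 3: the dimension.* Let $\nu$ be the probability measure on $K$ which divides the mass of each box equally among its children. A point of $K$ is coded by its successive indices $i_k$, $k\ge j_0$. These are independent and uniformly distributed under $\nu$. A box of level $j$ has mass $2^{-pj^2+O(j)}$.

Let $j>j_0$, and let $Z\subset K$ be a closed set of diameter less than $c\delta_j$, where $c\le1$ is as in (9). Then $Z$ lies in one box of level $j$. Let $l\ge j$ be the largest index with $R_l\ge\delta_j$, so that $l=j/\sqrt\gamma+O(1)$.

For $j\le k<l$, the value $m_k(i_k)$ is the same at all points of $Z$. Indeed, suppose that for two points these values first differ at such an index $k$. The $\pi$-projections of the centres of their boxes of level $k+1$ then differ by at least $10R_{k+1}$ in the maximum norm. So the points are at least $8R_{k+1}\ge8\delta_j$ apart, which is impossible.

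A given value of $m_k(i_k)$ has probability at most $M_k^{-r}+N_k^{-p}$. With $q=\min\{p,\gamma r\}$, we obtain
$$\nu(Z)\le2^{-pj^2+O(j)}\prod_{k=j}^{l-1}\big(M_k^{-r}+N_k^{-p}\big)=2^{-pj^2-q(l^2-j^2)+O(j)}=\delta_j^{\,p+q(1/\gamma-1)+o(1)}.$$
Here $p+q(1/\gamma-1)=d(\alpha)$. Since $\log\delta_{j+1}/\log\delta_j\to1$, for each $s<d(\alpha)$ we have $\nu(Z)\le C_s(\operatorname{diam}Z)^s$ for all small closed sets $Z$. The mass distribution principle [7] gives $\dim K\ge d(\alpha)$. Finally, $K\subset M(f)$, so equality follows from part i). ∎

## 5 Minima and saddle points

**5.1. Definition.** For $f\in C^1(D)$, let $S(f)$ be the set of points $x$ with $df(x)\ne0$ for which there are $\lambda\in\mathbf R^p$ and $A\ge0$ such that, for each $\beta\in\Gamma_x^1$ and all small $t\ge0$,
$$f(\beta(t))-\lambda\cdot g_\beta(t)+A|g_\beta(t)|^2\ge f(x). \tag{10}$$

Clearly $S(f)\subset M(f)$. For $A=0$, (10) is condition a) of the saddle point criterion of [14, Definition 3.2 and Theorem 3.4], imposed on regular $C^1$ curves. The extra term is the usual quadratic penalty [9].

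The set $S(f)$ also contains each point with $df\neq0$ at which $f$ is twice differentiable and the second order test of [14, Theorem 2.4] holds. Indeed, let $H$ be the quadratic form of that test and $v=\dot\beta(0)$. The difference of the two sides of (10) is
$$t^2\big(\tfrac12H(v)+A|\omega(x)v|^2\big)+o(t^2).$$
Since $H$ is positive definite on $\ker\omega(x)$, the bracket is positive definite for large $A$.

**5.2. Theorem.** *Suppose that $\omega$ has degree of nonholonomy two and $f\in C^1(D)$.*

*i) The set $S(f)$ is a countable union of Lipschitz images of subsets of $\mathbf R^p$. In particular, $\dim S(f)\le p$.*

*ii) If $f\in C^{1,1}(D)$, then $S(f)=M(f)$.*

**Proof.** i) Let $x\in S(f)$. Applying (10) to lines gives $\lambda=\lambda(x)\ne0$. On $D\times\mathbf R^p$, with coordinates $(y,\zeta)$, consider
$$\tilde\omega=\omega-d\zeta,\qquad F(y,\zeta)=f(y)-\lambda\cdot\zeta+A|\zeta|^2 .$$
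The regular integral curves of $\tilde\omega$ starting at $(x,0)$ are the curves $(\beta,g_\beta)$ with $\beta\in\Gamma_x^1$. Hence $(x,0)$ is a constrained minimum of $F$, with multiplier $\lambda$. The form $\lambda\cdot d\tilde\omega$ does not vanish on $\ker\tilde\omega$ there. The integral of $\tilde\omega$ over the segment from $(x,0)$ to $(y,\zeta)$ is $\sigma(x,y)-\zeta$. So Theorem 2.2 gives $c>0$ such that
$$f(y)-f(x)-\lambda(x)\cdot\sigma(x,y)+A|\sigma(x,y)|^2\ge c|y-x|^2\qquad(|y-x|\le c). \tag{11}$$

Split $S(f)$ into countably many sets, each in a ball $U$, with common constants $A,c$ and diameter at most $c$. For $x,y$ in one of them, add (11) to the same inequality with $x$ and $y$ exchanged. With $\sigma=\sigma(x,y)$, this gives
$$(\lambda(y)-\lambda(x)+2A\sigma)\cdot\sigma\ge2c|y-x|^2.$$
Since $|\sigma|\le C|y-x|$, we get $|\lambda(y)-\lambda(x)+2A\sigma|\ge c'|y-x|$ with $c'>0$.

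Subdivide further into sets of sufficiently small diameter, and choose a point $x_0$ in each. By Lemma 2.1 i), the map $\Phi(y)=\lambda(y)+2A\,\omega(x_0)y$ satisfies $|\Phi(y)-\Phi(x)|\ge c'|y-x|/2$ on such a set. Its inverse is the required Lipschitz map.

ii) Let $x\in M(f)$ and let $y$ be near $x$. Write $\rho=|y-x|$ and $\sigma=\sigma(x,y)$. As $df$ is Lipschitz, Lemma 2.1 v) gives
$$f(y)-f(\hat y)=\lambda(x)\cdot\sigma+O(\rho|\sigma|).$$
By (2), $f(\hat y)-f(x)\ge c\rho^2-C\rho|\sigma|$. Young's inequality now yields (11) with suitable constants. Lemma 2.1 iii) turns (11) into (10). ∎

Combining this with Theorem 1.3, we find the exact Hölder threshold for a converse of the penalized saddle point criterion.

**5.3. Corollary.** *Suppose that $\omega$ has degree of nonholonomy two. The equality $S(f)=M(f)$ holds for all $f\in C^{1,1}(D)$. For each $\alpha\in[0,1)$ there is $f\in C^{1,\alpha}(D)$ with*
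$$\dim\big(M(f)\setminus S(f)\big)=d(\alpha)>p\ge\dim S(f).$$

## 6 Minima constrained by the selector of regular $C^2$ curves

Theorem 2.4 of [14] is formulated for $\Gamma^2_x$. For that selector the bound of Theorem 1.3 fails.

**6.1. Theorem.** *For any system $\omega$ of independent $C^1$ Pfaff forms, there are a function $f$, of class $C^{1,\alpha}(\mathbf R^n)$ for every $\alpha<1$, and a compact set $K\subset D$ with $\dim K\ge n-1$, with the following property. For $x\in K$ we have $df(x)=\sum_a\omega^a(x)$, and for each $\beta\in\Gamma^2_x$ and all small $t>0$,*
$$f(\beta(t))-\sum_{a=1}^pg_\beta^a(t)>f(x).$$
*In particular, every point of $K$ is a strict minimum along the regular $C^2$ curves admitted by $\omega\ge0$.*

**Proof.** Take $R_j=\delta_j=2^{-j^2}$. Then (6) holds for all $\alpha<1$. There is $L\ge1$ such that every box of level $j$ contains the concentric ball of radius $R_j/L$, while its double lies in the concentric ball of radius $LR_j$.

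Let $H_j$ be the hyperplane orthogonal to
$$\xi_j=(1,j^{-1},\dots,j^{1-n}).$$
Choose a maximal $j^nR_{j+1}$-separated subset $E_j$ of $\{e\in H_j\mid|e|\le R_j/(2L)\}$. To a box of level $j$ with centre $z$, assign the children with centres $z+e$, $e\in E_j$. For large $j_0$ this defines a tree, in which distinct boxes of level $j$ are at least $R_j$ apart.

The set $E_j$ has at least $2^{2(n-1)j-O(\log j)}$ elements. So the equally divided measure gives each box of level $j$ a mass at most $R_j^{\,n-1+o(1)}$. As in §4, it follows that $\dim K\ge n-1$.

Let $f$ be given by Lemma 4.2. Fix $x\in K$ and $\beta\in\Gamma_x^2$, and put $v=\dot\beta(0)/|\dot\beta(0)|$. Suppose that $(x,\beta(t))$ is split at level $j$, with $t>0$ small. Then $\beta(t)-x=e+O(R_{j+1})$, where $e\in H_j$ and $|e|\ge j^nR_{j+1}$. Since $\beta$ is $C^2$ and regular,
$$\frac{\beta(t)-x}{|\beta(t)-x|}=v+O(|\beta(t)-x|)=v+O(R_j).$$
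These two facts give $|\xi_j\cdot v|=O(j^{-n})$. On the other hand, the first nonzero coordinate of $v$ shows that $|\xi_j\cdot v|\ge c(v)j^{1-n}$ for large $j$. Hence the levels of these split pairs are bounded, and so $(x,\beta(t))$ is not split for small $t$.

Now (7) and Lemma 2.1 iii) give
$$f(\beta(t))-f(x)-\sum_ag^a_\beta(t)\ge|\dot\beta(0)|^2t^2-o(t^2)>0 .\qquad∎$$

**Remark.** Suppose that $\omega$ has degree of nonholonomy two, so that $p\le n-2$. Letting $\alpha\to1$ in Theorem 1.3 i) gives $\dim M(f)\le p$ for the function just constructed. Thus, outside a subset of dimension at most $p$, the points of $K$ are minima along all regular $C^2$ integral curves but fail to be minima along some regular $C^1$ integral curve.

If $H_j$ is replaced by $\mathbf R^n$ in the construction, Lemma 4.2 gives a function of class $C^{1,\alpha}$ for all $\alpha<1$ whose Kuhn-Tucker points have dimension $n$. This recovers the weak form of the results of [1] and [3] used in the Remark of §1.
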